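# The Convergence Horizon of Extremum Seeking With Gaussian and Weibull-Type Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extremum seeking (ES) with random perturbations and a constant step size $\beta$ is usually analyzed by averaging, which does not reveal how long the true system stays near the extremum. We study this question in every dimension, for perturbations with Gaussian or Weibull-type tails and static maps that grow like a power $p>1$ of a smooth norm. The state then diverges almost surely, so the infinite-horizon guarantee stated by Manzie and Krstic must be replaced. We give a replacement that is sharp to leading logarithmic order. For standard Gaussian perturbations and a positive definite quadratic map with largest eigenvalue $\lambda$, convergence lasts for $\exp[(1+o(1))(4/(3\lambda\beta))^{3/4}]$ steps. Between the initial transient and this horizon, an error larger than $\rho$ has probability $\exp[-(\frac12+o(1))(\rho/(\lambda\beta))^{2/3}]$. Both constants are also found for nonquadratic maps and other tails, under conditions on the tail index and the averaged system. Finally, under the same conditions, we show that a logarithmically decreasing step size restores an infinite-horizon guarantee, and we find its critical coefficient.

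**Index Terms**—Extremum seeking (ES), large deviations, stochastic approximation.

## I. INTRODUCTION

Extremum seeking optimizes an unknown map by correlating its output with a perturbation of its input. Manzie and Krstic [10] proposed random perturbations for this purpose. Their first order scheme, a relative of one-measurement simultaneous perturbation stochastic approximation [12], is

$$x_{k+1}=x_k-\beta v_k\,y(x_k+v_k),\qquad x_k\in\mathbb R^N. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and consider the following perturbations.

**Assumption 1.1:** The $v_k$ are independent, with identity covariance and a common even, bounded density $f$. There are $r>0$ and a continuous function $J$, positive away from the origin and satisfying $J(tw)=|t|^rJ(w)$, such that $-\log f(w)/J(w)\to1$ as $|w|\to\infty$.

Gaussian perturbations have $r=2$ and $J(w)=|w|^2/2$. Independent Laplace components have $r=1$. A general covariance $\Sigma>0$ is reduced to the identity by the change of variable $x\mapsto\Sigma^{-1/2}x$, which preserves the form of (1).

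The main convergence statement of [10], its Theorem 1, concerns a quadratic map with minimizer $x^*$. It asserts that

$$\limsup_{k\to\infty}P(|x_k-x^*|>\rho)\le C(\beta),\qquad C(\beta)\to0\ \text{ as }\beta\to0. \tag{2}$$

No rate is given for $C(\beta)$. Three lines of work bear on this statement.

The first is stochastic averaging. For bounded perturbations, Liu and Krstic [9] prove that the true system follows the averaged one for $t(\beta)/\beta$ steps, where $t(\beta)\to\infty$ at an unspecified rate.

The second obtains stability by restricting the problem or changing the algorithm. Examples are projection [2], filtering with a globally Lipschitz map [1], and the state-dependent perturbation amplitude of Lauand and Meyn [8]. Proposition 1 of [8] also treats the unmodified scheme for $y(x)=x^2$ with $\pm1$ perturbations. At constant amplitude, large initial states diverge, while an interval about the minimizer is invariant.

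The third is the theory of small-noise exit times. The classical theory [3] gives times of order $e^{c/\beta}$, but it requires exponential moments. The update in (1) has none when $y$ is quadratic and $v_k$ is Gaussian. Imkeller, Pavlyukevich and Wetzel [7] treat exit from a fixed interval under additive Weibull-type jumps, and show that in the subexponential case a single jump causes the exit.

In this note we show that, for Gaussian perturbations and a globally quadratic map, the left side of (2) equals one for every $\beta>0$. Thus (2) cannot hold as stated. We determine the horizon on which convergence does hold and the best $C(\beta)$ on that horizon, each with its exact logarithmic constant. The horizon is much longer than the exit time from any fixed ball, so estimates for fixed domains do not reach it.

Several ideas in the proofs have precedents. Exponential drift functions are standard [4]. Runaway growth from a large state is the mechanism of [6] and [8]. The sharing of a rare deviation between one large term and many small ones goes back to Nagaev's work on sums [11]. Here that sharing takes place in a nonlinear loop, at a distance that grows as $\beta\to0$.

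## II. CONVERGENCE HORIZON OF THE FIRST ORDER ALGORITHM

We first describe the averaged system and state the results. We then derive four one-step estimates and use them to obtain matching upper and lower bounds.

**Assumption 2.1:** The map $y$ is $C^1$. There are $p>1$ and a norm $\|\cdot\|$, of class $C^2$ away from the origin, such that $H(x)=\|x\|^p$ satisfies
$$\nabla y(x)=\nabla H(x)+o(|x|^{p-1})\quad\text{as }|x|\to\infty.$$

This covers every polynomial of degree at least two whose leading form is convex and positive definite. The map itself need not be convex. Integration along rays gives $y=H+o(|x|^p)$.

### A. The Averaged System and Main Results

Let $v$ denote a generic perturbation, and define the continuous functions
$$g(x)=\mathbb E[v\,y(x+v)],\qquad Q(x)=\mathbb E[vv^Ty(x+v)^2].$$
The averaged system is $x\mapsto x-\beta g(x)$. Since $g(x)=\mathbb E[vv^T\int_0^1\nabla y(x+tv)\,dt]$, dominated convergence gives

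$$g=\nabla H+o(|x|^{p-1}),\qquad Q=H^2(I+o(1))\qquad\text{as }|x|\to\infty. \tag{3}$$

Also, $|\nabla H|$ is comparable to $|x|^{p-1}$, by homogeneity and the identity $x^T\nabla H=pH$.

**Assumption 2.2:** The exponents satisfy $r<p+1$ and $\max(p,r)\ge2$. There is a point $\bar x$ such that $(x-\bar x)^Tg(x)>0$ for all $x\ne\bar x$.

**Remark 1:** For the quadratic map

$$y(x)=(x-x^*)^TA(x-x^*)+y_{\min},\qquad A=A^T>0, \tag{4}$$

we have $g(x)=2A(x-x^*)$. Hence Assumption 2.2 holds with $\bar x=x^*$ whenever $r<3$.

With Gaussian perturbations it holds for every convex map satisfying Assumption 2.1. In that case $g(x)=\mathbb E\nabla y(x+v)$, and we take $\bar x$ to minimize the smoothed map $\mathbb Ey(x+v)$. For $z\neq0$,
$$z^Tg(\bar x+z)=\mathbb E\,z^T[\nabla y(\bar x+z+v)-\nabla y(\bar x+v)].$$
The integrand is continuous and nonnegative. It is not identically zero, because $z^T\nabla y(jz)\to\infty$ as $j\to\infty$.

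For $r<p+1$ and any norm $\nu$, define
$$\alpha=\frac r{p+1},\qquad \theta=\frac{\alpha(p+1)}{p+\alpha},\qquad \kappa_\nu=\min_{w\ne0}\frac{J(w)}{(\nu(w)H(w))^\alpha}.$$
Then $0<\alpha<\theta<1$. We write $\kappa$ for $\kappa_\nu$ when $\nu=\|\cdot\|$, and $\kappa_0$ when $\nu=|\cdot|$. Set

$$V=\min_{t>0}\left(\kappa t^\alpha+2t^{-p}\right). \tag{5}$$

The minimum is attained at $t_*=(2p/(\kappa\alpha))^{1/(p+\alpha)}$.

**Theorem 1:** Let Assumptions 1.1, 2.1 and 2.2 hold. Fix $x_0$, $\rho>0$ and $\eta>0$, and let $k=k(\beta)$. As $\beta\to0$:

(a) If $\beta k\to\infty$ and $\log k\le(V-\eta)\beta^{-\theta}$, then
$$P(|x_k-\bar x|>\rho)=\exp\left[-(\kappa_0+o(1))(\rho/\beta)^\alpha\right].$$

(b) If $\log k\ge(V+\eta)\beta^{-\theta}$, then $P(|x_k-\bar x|>\rho)\to1$.

The horizon is determined by the *lifetime*
$$T=\inf\{k:\|x_k\|\ge\beta^{-2/(p-1)}\},$$
whose behavior does not require Assumption 2.2.

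**Theorem 2:** Let Assumptions 1.1 and 2.1 hold, and fix $x_0$.

(a) For every $\beta>0$, $|x_k|\to\infty$ almost surely. With probability tending to one as $\beta\to0$, $\|x_{k+1}\|\ge2\|x_k\|$ for all $k\ge T$.

(b) If $r<p+1$, then as $\beta\to0$, $\beta^\theta\log T\to V$ in probability and $\beta^\theta\log\mathbb ET\to V$.

(c) If $r\ge p+1$, there are constants $0<c<C$ such that $P(c\le\beta\log T\le C)\to1$ as $\beta\to0$.

**Remark 2:** The two terms in (5) correspond to two phases of an escape. One large perturbation carries the state to $\|x\|=u$ at logarithmic cost $\kappa(u/\beta)^\alpha$. Many ordinary perturbations then carry it outward against the averaged drift, at cost $2/(\beta u^p)$. The costs balance when $u$ is of order $\ell$, and both are then of order $a$, where

$$\ell=\beta^{-(1-\alpha)/(p+\alpha)},\qquad a=\beta^{-\theta}=(\ell/\beta)^\alpha=\frac1{\beta\ell^p}. \tag{6}$$

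### B. One-Step Estimates

Write $\Delta=-\beta v\,y(x+v)$ and $x^+=x+\Delta$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $\beta$, $k$ or the current state $x$. The symbol $\asymp$ denotes equality up to such constants. Asymptotic estimates refer to $\beta\to0$ and are uniform over the stated range of $x$. We write $\mathbb E[X;F]=\mathbb E[X1_F]$, and use $O(\beta^\infty)$ for a quantity that is $O(\beta^j)$ for every $j$.

With
$$d=1+|x|,\qquad q=\beta d^p,\qquad Z=(1+|v|)^{p+1},$$
Assumption 2.1 gives $|\Delta|\le CqZ$.

**Lemma 1:** For every $\beta>0$ and every $x$, with $u=\|x\|$,

$$P\big(\|x^+\|\ge u+c\beta(1+u)^p\big)\ge c, \tag{7}$$

$$P(\|x^+\|<2u)\le \frac C{\beta u^{p-1}}+\frac Cu\qquad(u>0). \tag{8}$$

*Proof:* Choose $\xi$ of dual norm one with $\xi^Tx=u$, so that $\|x^+\|\ge u+\xi^T\Delta$. Fix a large $K$. One of the points $-K\xi/|\xi|$ and $-3K\xi/|\xi|$ is at distance at least $K$ from $-x$. The unit ball about that point has probability at least $c$. On this ball, $\xi^Tv\le-c$ and $|x+v|\ge\max(K-1,|x|-3K-1)$. Hence $y(x+v)\ge c(1+u)^p$ there, which proves (7).

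It suffices to prove (8) for $u$ above a fixed constant. Suppose that
$$\frac{6\cdot2^p}{\beta u^{p-1}}\le\|v\|\le \frac u2.$$
Then $y(x+v)\ge\frac12(u/2)^p$, so $\|\Delta\|\ge3u$ and $\|x^+\|\ge2u$. Boundedness of $f$ gives $P(\|v\|<t)\le Ct$, and Markov's inequality gives $P(\|v\|>u/2)\le C/u$. ■

For the rest of this subsection, $r<p+1$. We separate small and large perturbations at the level $M=(\log(1/\beta))^{2/r}$. By Assumption 1.1, for every $\epsilon\in(0,1)$,

$$\mathbb Ee^{(1-\epsilon)J(v)}<\infty,\qquad \mathbb E[e^{(1-\epsilon)J(v)};|v|>M]=O(\beta^\infty). \tag{9}$$

**Lemma 2:** Let $G$ be a function that may depend on $\beta$. Put $D=G(x^+)-G(x)$ and $b=q|\nabla G(x)|$. Suppose that, for fixed $c_1,C_1>0$:

- $\nabla G$ has Lipschitz constant $C_1|\nabla G(x)|/d$ on the ball of radius $c_1d$ about $x$;
- $b+q/d\le\beta^{c_1}$.

Then

$$\mathbb E[e^D;|v|\le M]=1-\beta\nabla G^Tg+\tfrac12\beta^2\nabla G^TQ\nabla G+O(bq/d+b^3)+O(\beta^\infty). \tag{10}$$

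If also $|x|\ge c\ell$ and $\nabla G(x)=\mu\nabla H/(\beta H^2)$ with $\mu>0$, then $b\asymp\mu/d$ and

$$\mathbb E[e^D;|v|\le M]=1+\frac{\mu|\nabla H|^2}{H^2}\left[\frac\mu2-1+O(\beta H)+o(1+\mu)\right]+O(\beta^\infty). \tag{11}$$

The constant in $O(\beta H)$ depends only on $C_1$, $y$ and $f$.

*Proof:* On $\{|v|\le M\}$ we have $(b+q/d)Z\to0$ uniformly, so $x^+$ lies in the stated ball. Set $D_1=\nabla G(x)^T\Delta$. Then $D_1=O(bZ)$ and $D-D_1=O(bqZ^2/d)$. In particular $D=O(bZ)=o(1)$, and
$$e^D=1+D_1+\tfrac12D_1^2+O\big((bq/d+b^3)Z^3\big).$$
By (9), extending the expectation of the first three terms to all $v$ changes it by $O(\beta^\infty)$. This proves (10).

To obtain (11), substitute (3) into (10). The error terms satisfy $bq/d\asymp(\mu/d^2)\beta H$ and $b^3=(\mu/d^2)\,o(\mu)$, while $|\nabla H|^2/H^2\asymp d^{-2}$. ■

**Lemma 3:** Fix a norm $\nu$, a point $z$ and $\epsilon\in(0,1)$. Let $\phi$ be increasing and concave on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with
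$$0\le\phi(t)\le(1-\epsilon)\kappa_\nu(t/\beta)^\alpha.$$
Put $G(x)=\phi(\nu(x-z))$. If $u>0$ satisfies $\beta\phi'(u)(1+u)^{p+1}\le C$, then for all $x$ with $\nu(x-z)\le u$,
$$\mathbb Ee^{G(x^+)}\le Ce^{\phi(u)},\qquad \mathbb E[e^{G(x^+)};|v|>M]=O(\beta^\infty)e^{\phi(u)}.$$

*Proof:* The triangle inequality and concavity give
$$G(x^+)-\phi(u)\le\min\{\phi(\nu(\Delta)),\ \phi'(u)\nu(\Delta)\}.$$
Since $|x|\le C(1+u)$, there is a constant $K$ such that $|v|\ge K(1+u)$ implies $|y(x+v)|\le(1+\epsilon)H(v)$. For such $v$, the first entry of the minimum is at most
$$(1-\epsilon)(1+\epsilon)^\alpha\kappa_\nu(\nu(v)H(v))^\alpha\le(1-\epsilon^2)J(v).$$
For all other $v$ we have $\nu(\Delta)\le C\beta(1+u)^{p+1}$, so the second entry is at most $C$. Thus $G(x^+)-\phi(u)\le C+(1-\epsilon^2)J(v)$ for every $v$, and (9) applies. ■

**Lemma 4:** Fix a norm $\nu$ and a point $z$. Let $h=h(\beta)$ satisfy $s:=(h/\beta)^{1/(p+1)}\to\infty$. Uniformly over any range $|x|=o(s)$,
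$$P(\nu(x^+-z)>h)\ge\exp[-(\kappa_\nu+o(1))(h/\beta)^\alpha].$$

*Proof:* Fix $\epsilon>0$. Scale a minimizer $w$ in the definition of $\kappa_\nu$ so that $\nu(w)H(w)=1+\epsilon$. Then $J(w)=\kappa_\nu(1+\epsilon)^\alpha$.

If $|v\mp sw|\le1$, then $\Delta=\mp h(wH(w)+o(1))$. By the triangle inequality, one of the two signs gives $\nu(x-z\mp hwH(w))\ge(1+\epsilon)h$. For that sign, $\nu(x^+-z)>h$ when $\beta$ is small. The corresponding unit ball has probability $\exp[-s^r(J(w)+o(1))]$. Since $s^r=(h/\beta)^\alpha$ and $\epsilon$ is arbitrary, the claim follows. ■

### C. The Lifetime

**Proof of theorem 2(a):** Sum (8) over the levels $u,2u,4u,\dots$. From any state with $\|x\|\ge u$, the norm then at least doubles at every later step, except on an event of probability at most $C/(\beta u^{p-1})+C/u$.

For fixed $\beta$, choose $u$ to make this bound less than $1/2$. By (7), level $u$ is reached with a probability bounded below uniformly in the initial state. The conditional probability of divergence, given the past at any time, is therefore bounded below by a positive constant. Lévy's zero-one law shows that divergence has probability one.

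For $u=\beta^{-2/(p-1)}$ the exceptional probability tends to zero. The strong Markov property at $T$ gives the second claim. ■

We record another consequence of (7). Along consecutive occurrences of the event in (7), the quantity $1+\|x\|$ spends at most $1+C2^{-i(p-1)}/\beta$ steps in $[2^i,2^{i+1})$. Summing over $i$ shows that, whenever $\|x_0\|\ge u\ge0$,

$$P(T\le n)\ge c^n,\qquad n=\left\lceil\frac C{\beta(1+u)^{p-1}}+C\log\frac1\beta\right\rceil. \tag{12}$$

**Proof of theorem 2(b):**

*Step 1: Survival.* Define
$$U(t)=\int_0^t\min\{\kappa\alpha u^{\alpha-1},\ 2pu^{-p-1}\}\,du.$$
This function is increasing and concave, and $U'$ is locally Lipschitz on $(0,\infty)$. The two entries of the minimum cross at $t_*$. Hence $U(t)\le\kappa t^\alpha$ and $U(\infty)=V$.

Fix $\epsilon\in(0,1)$ and $0<\delta<L$, and set
$$\phi(u)=(1-\epsilon)aU(u/\ell),\qquad G(x)=\phi(\|x\|),\qquad \tau=\inf\{k:\|x_k\|>L\ell\}.$$
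By (6), the hypotheses of Lemma 3 hold for $\delta\ell\le u\le L\ell$.

Let $t=\|x\|/\ell\in[\delta,L]$. Then $|\nabla G|\asymp a/\ell$, and $\nabla G$ has Lipschitz constant $O(a/\ell^2)$ on a ball of radius $c\ell$ about $x$. Also $q\asymp1/a$ and $b\asymp1/\ell$. Thus (11) applies, with
$$c\le\mu=(1-\epsilon)\,t^{p+1}U'(t)/p\le2(1-\epsilon).$$
The bracket in (11) is at most $-\epsilon/2$ for small $\beta$. Adding the large perturbations by Lemma 3 gives
$$\mathbb Ee^D\le1-c\ell^{-2}+O(\beta^\infty)\le1.$$
For $\|x\|\le\delta\ell$, use Lemma 3 with $u=\delta\ell$. The two cases together yield
$$\mathbb Ee^{G(x^+)}\le e^{G(x)}+Ce^{aU(\delta)}\qquad(\|x\|\le L\ell).$$
Consequently $\mathbb Ee^{G(x_{k\wedge\tau})}\le(1+Ck)e^{aU(\delta)}$ whenever $\|x_0\|\le\delta\ell$. On $\{\tau\le k\}$ we have $G(x_\tau)\ge(1-\epsilon)aU(L)$.

Given $\eta>0$, choose $\epsilon,\delta$ small and $L$ large. Markov's inequality then gives, for small $\beta$ and uniformly over bounded sets of initial states,

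$$P(\tau\le k)\le k\,e^{-(V-\eta)a}\qquad\text{for all }k\ge1. \tag{13}$$

Since $\ell\le\beta^{-1/p}$, we have $\tau\le T$ for small $\beta$. This proves the lower bounds for $T$ and $\mathbb ET$.

*Step 2: One large perturbation.* By (6), $\ell=o((\ell/\beta)^{1/(p+1)})$. Lemma 4 with $h=t_*\ell$ therefore applies to all states with $\|x\|\le t_*\ell$. From any such state, the next state has norm greater than $t_*\ell$ with probability at least $\exp[-(\kappa t_*^\alpha+o(1))a]$.

*Step 3: Motion against the drift.* Define $R$ by $\beta R^{p-1}=a^{-1/2}$. Then $R$ is a power of $1/\beta$, and $(R/\ell)^{p-1}=a^{1/2}\ell\to\infty$. Fix $\gamma>2$. On the annulus $t_*\ell/2\le\|x\|<R$, we now use
$$G=-\frac\gamma{\beta H}+m\log H,\qquad\text{for which}\quad \mu=\gamma+m\beta H.$$
The constant $m>0$ is chosen below.

We have $|\nabla G|\asymp\mu/(\beta d^{p+1})$, and $|\nabla^2G|\le C\mu/(\beta d^{p+2})$ on a ball of radius $cd$ about $x$. The constants here do not depend on $m$. For fixed $m$, we also have $b+q/d=O(\ell^{-1}+a^{-1/2})$. Hence (11) applies, and its term $O(\beta H)$ is at least $-C_2\beta H$ with $C_2$ independent of $m$.

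Take $m=4C_2$. For small $\beta$, the bracket in (11) is at least
$$\frac{\gamma-2}2+\frac{m\beta H}4-o(1)(1+\gamma+m\beta H)\ge\frac{\gamma-2}4.$$
Throughout the annulus it follows that
$$\mathbb E[e^D;|v|\le M]\ge\omega:=1+cR^{-2}.$$

Start with $t_*\ell\le\|x_0\|<R$, and let $\zeta$ be the exit time from the annulus. The last inequality shows that
$$Y_k=\omega^{-(k\wedge\zeta)}e^{G(x_{k\wedge\zeta})}\prod_{j<k\wedge\zeta}1_{\{|v_j|\le M\}}$$
is a submartingale, where $e^{G(0)}=0$.

The function $G$ increases with $\|x\|$, and its value at the inner boundary is at most $G(x_0)-ca$. After an inward exit, therefore, $Y_k\le\frac12e^{G(x_0)}$. A step from the annulus with $|v|\le M$ ends at norm at most $2R$, where $e^G\le(2R)^{mp}$. Splitting $\mathbb EY_k\ge e^{G(x_0)}$ into inward exit, outward exit and no exit gives
$$\tfrac12e^{-\gamma at_*^{-p}}\le\tfrac12e^{G(x_0)}\le(2R)^{mp}\left[P(\zeta\le k,\ \|x_\zeta\|\ge R)+\omega^{-k}\right].$$
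Take $k=\lceil a^2R^2\rceil$. Then $\omega^{-k}\le e^{-ca^2}$, while $(2R)^{mp}=e^{o(a)}$. Level $R$ is thus reached within $k$ steps with probability at least $\exp[-(\gamma t_*^{-p}+o(1))a]$.

*Step 4: Completion of the escape.* By (12) with $u=R$, from level $R$ the lifetime ends within $O(a^{1/2})$ steps with probability $e^{-o(a)}$.

Combine Steps 2–4 by the strong Markov property, omitting any step whose target level has already been reached. For some $n$ bounded by a power of $1/\beta$,
$$\pi:=\inf_{x_0\in\mathbb R^N}P(T\le n)\ge\exp[-(\kappa t_*^\alpha+\gamma t_*^{-p}+o(1))a].$$
Then $P(T>jn)\le(1-\pi)^j$, so $\mathbb ET\le n/\pi$. Since $\gamma>2$ is arbitrary,

$$\sup_{x_0\in\mathbb R^N}\mathbb ET\le e^{(V+o(1))a}. \tag{14}$$

Together with (13) and Markov's inequality, this proves both limits. ■

**Proof of theorem 2(c):** Apply (12) with $u=0$ and repeat trials as in Step 4. This gives $\mathbb ET\le e^{C/\beta}$, and hence the upper bound.

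For the lower bound, use (3) to fix $u_0>\|x_0\|$ such that $(\nabla\|x\|)^Tg(x)\ge2$ whenever $\|x\|\ge u_0$. Put $W=(\|x^+\|-\|x\|)/\beta$. For $\|x\|\le2u_0$ we have $|W|\le CZ$. Moreover $\mathbb Ee^{cZ}<\infty$ for some $c>0$, because $r\ge p+1$.

For $u_0\le\|x\|\le2u_0$ and all $\Delta$,
$$\|x+\Delta\|\le\|x\|+(\nabla\|x\|)^T\Delta+C|\Delta|^2.$$
Thus $\mathbb EW\le-1$ there for small $\beta$. A sufficiently small fixed $\epsilon>0$ then gives $\mathbb Ee^{\epsilon W}\le1-\epsilon+C\epsilon^2\le1$ on this annulus, and $\mathbb Ee^{\epsilon W}\le C$ for $\|x\|\le u_0$. The stopping argument of Step 1, with $G=\epsilon\|x\|/\beta$, gives $P(T\le k)\le(1+Ck)e^{-\epsilon u_0/\beta}$. ■

### D. The Error Probability

**Proof of theorem 1:** Part (b) follows from Theorem 2(a),(b).

For part (a), note that $\max(p,r)\ge2$ and $p>1$ imply $p+\alpha>2$. Define a $C^1$ function on $(0,\infty)$ by
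$$\psi(u)=u^\alpha\quad(u\le\rho),\qquad \psi'(u)=\alpha\rho^{\alpha-1}(\rho/u)^{p-1}\quad(u\ge\rho),$$
and put $\psi(0)=0$. This function is increasing and concave, and $\psi(u)\le u^\alpha$ because $p+\alpha>2$. Fix $\epsilon\in(0,1)$, $\delta\in(0,\rho)$ and $L$, and set
$$\phi=(1-\epsilon)\kappa_0\beta^{-\alpha}\psi,\qquad G(x)=\phi(|x-\bar x|).$$

Consider the region where $u=|x-\bar x|\ge\delta$ and $\|x\|\le L\ell$. There $u\asymp d$ and $|\nabla G|\asymp\beta^{-\alpha}d^{1-p}$. On the ball of radius $u/2$ about $x$, $\nabla G$ has Lipschitz constant $O(\beta^{-\alpha}d^{-p})$. By (6),
$$b\asymp\beta^{1-\alpha}d,\qquad \beta\phi'(u)(1+u)^{p+1}\asymp bd\le C\ell^{2-p-\alpha},\qquad q\le C/a.$$
Lemmas 2 and 3 therefore apply.

Assumption 2.2, continuity of $g$ and (3) give $(x-\bar x)^Tg(x)\ge cd^p$ in this region. Hence $\beta\nabla G^Tg\ge c\beta^{1-\alpha}$. The quadratic and error terms in (10) are
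$$O(b^2+bq/d)+O(\beta^\infty)=\beta^{1-\alpha}O(bd+q)+O(\beta^\infty)=o(\beta^{1-\alpha}).$$
Using Lemma 3 for the large perturbations, and with $u=\delta$ for the ball $|x-\bar x|\le\delta$, we obtain
$$\mathbb Ee^{G(x^+)}\le(1-c\beta^{1-\alpha})e^{G(x)}+Ce^{\phi(\delta)}\qquad(\|x\|\le L\ell).$$
Iteration gives
$$\mathbb E[e^{G(x_k)};\tau>k]\le e^{G(x_0)-c\beta^{1-\alpha}k}+C\beta^{-1}e^{\phi(\delta)}.$$
Since $G(x_0)=O(\beta^{-\alpha})$, Markov's inequality yields

$$P(|x_k-\bar x|>\rho,\ \tau>k)\le C\beta^{-1}\exp\left[-(1-\epsilon)\kappa_0(\rho^\alpha-\delta^\alpha)\beta^{-\alpha}\right]. \tag{15}$$

This holds for $k\ge C/\beta$, uniformly over bounded sets of initial states. If $|x_0-\bar x|\le\delta$, it holds for all $k\ge0$.

Choose $L$ so that (13) holds with $\eta/2$ in place of $\eta$. For the times in part (a), $P(\tau\le k)\le e^{-\eta a/2}$. This is negligible because $\theta>\alpha$. Letting $\epsilon,\delta\to0$ after $\beta\to0$ in (15) proves the upper bound.

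The upper bound also applies at time $k-1$. Thus $|x_{k-1}-\bar x|\le\rho$ with probability tending to one. On this event, Lemma 4 with $\nu=|\cdot|$, $z=\bar x$ and $h=\rho$ gives the matching lower bound. ■

## III. BEHAVIOR ON QUADRATIC MAPS WITH GAUSSIAN PERTURBATIONS

We now evaluate the constants for the map (4) and Gaussian perturbations. Let $\lambda$ be the largest eigenvalue of $A$. Then $\alpha=2/3$, $\theta=3/4$, and
$$\kappa=\frac1{2\lambda},\qquad\kappa_0=\frac1{2\lambda^{2/3}},\qquad V=\min_{t>0}\left(\frac{t^{2/3}}{2\lambda}+\frac2{t^2}\right)=\left(\frac4{3\lambda}\right)^{3/4}.$$
Theorems 1 and 2 therefore give

$$\log\mathbb ET\sim\left(\frac4{3\lambda\beta}\right)^{3/4},\qquad -\log P(|x_k-x^*|>\rho)\sim\frac12\left(\frac\rho{\lambda\beta}\right)^{2/3}, \tag{16}$$

where the second relation holds at the times in Theorem 1(a).

**Remark 3:** For covariance $\Sigma$, the constant $\lambda$ is the largest eigenvalue of $A\Sigma$, and the error is measured by $|\Sigma^{-1/2}(x_k-x^*)|$. In the diagonal setting of [10], $\lambda=\max_iA_i\sigma_i^2$. Neither $y_{\min}$ nor the fixed dimension enters the leading terms.

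**Remark 4:** By Lemma 4, the mean exit time from any fixed ball is at most $\exp[O(\beta^{-2/3})]$. The algorithm remains accurate at typical times long after this first exit.

By Theorem 2(a) and Fatou's lemma, $\mathbb E|x_k|^2\to\infty$. The steady-state covariances considered in [10, Theorems 2 and 4] therefore do not exist as unconditional limits. They have the following counterpart, which needs no assumptions on the moments of the state.

**Theorem 3:** Let $y$ be given by (4), with standard Gaussian perturbations. Fix $x_0$ and $\eta>0$, and define $\tau$ using an $L$ for which (13) holds with $\eta/2$. Suppose that $\beta k/\log(1/\beta)\to\infty$ and $\log k\le(V-\eta)\beta^{-3/4}$. Then $P(\tau>k)\to1$, and
$$\mathbb E[(x_k-x^*)(x_k-x^*)^T\mid\tau>k]=\beta\Pi+o(\beta),$$
where $\Pi$ solves $2(A\Pi+\Pi A)=Q(x^*)$.

**Remark 5:** For $N=1$, $\Pi=(15A^2+6Ay_{\min}+y_{\min}^2)/(4A)$. This agrees with the leading term predicted in [10].

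**Proof of theorem 3:** By (13), $P(\tau\le k)=O(\beta^\infty)$. Put $z_j=x_j-x^*$ and $X_j=\mathbb E[z_jz_j^T;\tau>j]$. From (1),
$$X_{j+1}=X_j-2\beta(AX_j+X_jA)+\beta^2\mathbb E[Q(x_j);\tau>j]-\mathbb E[z_{j+1}z_{j+1}^T;\tau=j+1].$$
Let $\lfloor k/2\rfloor\le j<k$. On $\{\tau>j\}$, both $|Q(x_j)|$ and the conditional fourth moment of $z_{j+1}$ are bounded by a power of $1/\beta$. The last term above is therefore $O(\beta^\infty)$, by the Cauchy–Schwarz inequality. By (15) with arbitrarily small fixed $\rho$, we have $\mathbb E[Q(x_j);\tau>j]\to Q(x^*)$ uniformly in $j$.

The map $X\mapsto X-2\beta(AX+XA)$ contracts the Frobenius norm by a factor $1-c\beta$. Hence
$$|X_k-\beta\Pi|\le C\ell^2(1-c\beta)^{k/2}+o(\beta)=o(\beta).$$
Dividing by $P(\tau>k)$ completes the proof. ■

## IV. INCLUSION OF A SLOWLY DECREASING STEP SIZE

A guarantee of the form (2) can be recovered without projection or filtering, by letting the step size decrease very slowly. Fix $\chi>0$ and run (1) in stages $i=i_0,i_0+1,\dots$, where $i_0\ge1$. Stage $i$ lasts $\lceil e^i\rceil$ steps and uses

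$$\beta_i=(\chi/i)^{1/\theta}. \tag{17}$$

The step size at time $k$ is then asymptotic to $(\chi/\log k)^{1/\theta}$.

**Theorem 4:** Let Assumptions 1.1, 2.1 and 2.2 hold, fix $x_0$, and use the schedule (17).

(a) If $\chi<V$, there are numbers $C(i_0)\to0$ as $i_0\to\infty$ such that
$$\limsup_{k\to\infty}P(|x_k-\bar x|>\rho)\le C(i_0)\qquad\text{for every }\rho>0.$$

(b) If $\chi>V$, then $|x_k|\to\infty$ almost surely, for every $i_0$.

**Remark 6:** In the setting of Section III, the critical schedule is asymptotic to $\frac4{3\lambda}(\log k)^{-4/3}$.

**Proof of theorem 4:** Write $\ell_i$ for the value of $\ell$ in stage $i$. In that stage $a=i/\chi$.

For (a), choose $\eta>0$ with $V-\eta>\chi$, and take the corresponding $L$ in (13). Let $\mathcal B$ be a closed ball about $\bar x$, of positive radius, containing $x_0$. Call stage $i$ *good* if $\|x\|\le L\ell_i$ throughout the stage and its final state is in $\mathcal B$.

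By (13) and (15), for large $i$ a stage that starts in $\mathcal B$ fails to be good with probability at most
$$\lceil e^i\rceil e^{-(V-\eta)i/\chi}+\exp(-ci^{\alpha/\theta}).$$
These bounds are summable. The event $\Omega$ that every stage is good therefore has probability $1-C(i_0)$, with $C(i_0)\to0$.

Fix $\rho>0$. Apply (15) to stage $i-1$ with radius $\rho/2$. It shows that the probability that $\Omega$ occurs and stage $i$ starts farther than $\rho/2$ from $\bar x$ tends to zero as $i\to\infty$. Next apply (15) to stage $i$ with radius $\rho$ and $\delta=\rho/2$. For starting points within $\rho/2$ of $\bar x$, this bound holds at every time in the stage. Thus $P(\Omega\cap\{|x_k-\bar x|>\rho\})\to0$ as $k\to\infty$, which proves (a).

For (b), the mean lifetime at step size $\beta_i$ is $o(e^i)$ uniformly in the starting state, by (14). Hence the level $u_i=\beta_i^{-2/(p-1)}$ is reached during stage $i$ with probability $1-o(1)$.

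The step size $j$ steps later is at least $\beta_i(j+2)^{-1/\theta}$. By (8), the probability that the norm subsequently fails to double at some step is at most
$$C\sum_{j\ge0}\left[\beta_i(j+2)^{1/\theta}2^{-j(p-1)}+\frac{2^{-j}}{u_i}\right]=o(1).$$
Letting $i\to\infty$ shows that divergence has probability one. ■

## V. FURTHER WORK

The horizon and error probability are obtained to leading logarithmic order, and their lower order terms may matter at practical step sizes. The exact lifetime constant for $r\ge p+1$ and the boundary case $\chi=V$ are not determined here. Bounded perturbations, washout filters and actuator dynamics are also outside the present analysis.
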